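\documentclass[12pt, oneside, leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,scale={0.7,0.8}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}
\baselineskip=16pt
\title{A short proof of dispersive monotonicity of the moment estimator
of the gamma shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For gamma samples of size two, Nowak showed that the moment estimator of the
shape parameter increases with that parameter in the dispersive order.
The theorem is derived here from Jensen's inequality and one substitution in
an integral, without counting sign changes.
\end{abstract}

\section{Introduction and preliminaries}

Positive data are often modelled by the gamma distribution, whose density is
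$$
\frac{x^{\alpha-1}e^{-x/\lambda}}{\Gamma(\alpha)\lambda^{\alpha}},\qquad x>0,
$$
with shape $\alpha>0$ and scale $\lambda>0$. Given independent observations
$X_1,\dots,X_n$, the method of moments estimates the shape by
$$
\hat\alpha=\frac{\bar X^2}{S^2},\qquad\textrm{where}\quad
\bar X=\frac1n\sum_{i=1}^nX_i,\quad S^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2 .
$$

The distribution of $\hat\alpha$ does not depend on $\lambda$. Denote its
distribution function, density and quantile function by $F_\alpha$,
$f_\alpha$ and $Q_\alpha$. The estimator is \emph{stochastically increasing}
in $\alpha$ if $Q_\beta-Q_\alpha$ is nonnegative whenever $0<\alpha<\beta$,
and \emph{dispersively increasing} if every such difference is nondecreasing
on $(0,1)$. These orders, and the star order mentioned below, are treated in
Shaked and Shanthikumar~\cite{ss}.

The main result of Nowak \cite[Theorem~3]{nowak} is that $\hat\alpha$ is
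dispersively increasing when $n=2$. His proof rests on a criterion of
Shaked~\cite{shaked} and on an earlier theorem about stochastic monotonicity.
It counts the crossings of one density with every right shift of the other,
by locating the roots of a quadratic separately for $\alpha\le1$ and
$\alpha>1$.

Nowak also points out a second route: the star order and the stochastic order
together imply the dispersive order (Ahmed et al.~\cite{ahmed}). The star
ordering needed here is equivalent to one between beta distributions, which
is proved by Arab, Oliveira and Wiklund \cite[Theorem~2]{arab}. This gives
the shortest earlier proof known to us. The quadratic is replaced by a linear
function, but one still has to follow, for every rescaling, the sign pattern
of a difference of distribution functions through two differentiations, and
then pass from the star order to the dispersive order.

We use neither crossings nor the star order. Instead we write
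$p\,Q_\alpha'(p)$ as a product of three positive factors, each of which grows
with $\alpha$; see~(\ref{product}). Besides Jensen's inequality, we need only
the following textbook fact.

\begin{itemize}
\item[(B)] If $Y$ and $Y'$ are independent gamma variables with shapes $a$,
$b$ and a common scale, then $Y+Y'$ is gamma with shape $a+b$ and the same
scale. The ratio $Y/(Y+Y')$ is independent of $Y+Y'$ and has the beta
distribution $\mathcal B(a,b)$, with density $v^{a-1}(1-v)^{b-1}/B(a,b)$ on
$(0,1)$ and mean $a/(a+b)$.
\end{itemize}

From now on $n=2$. Let $Y_\alpha$ and $Z$ be independent gamma variables with
scale $1$ and shapes $\alpha$ and $1/2$. We begin with the distribution of
the estimator, which is also given in \cite[Corollary~2]{nowak}.

\begin{lem}\label{law}
The variable $W=1-1/\hat\alpha$ has the distribution $\mathcal B(\alpha,1/2)$,
and $\hat\alpha-1$ has the same distribution as $Y_\alpha/Z$.
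\end{lem}

\begin{proof}
Since $\hat\alpha=(X_1+X_2)^2/(X_1-X_2)^2$, we have $W=4U(1-U)$, where
$U=X_1/(X_1+X_2)\sim\mathcal B(\alpha,\alpha)$ by (B). The map
$u\mapsto w=4u(1-u)$ has two monotone branches, and
$|dw/du|=4\sqrt{1-w}$ on both. So the density of $W$ is proportional to
$w^{\alpha-1}(1-w)^{-1/2}$. By (B), $W$ is distributed as
$Y_\alpha/(Y_\alpha+Z)$, and hence $\hat\alpha-1=W/(1-W)$ is distributed as
$Y_\alpha/Z$.
\end{proof}

Thus $2\alpha/(\hat\alpha-1)$ is distributed as the square of a Student
variable with $2\alpha$ degrees of freedom. The next lemma is therefore the
classical fact that two-sided Student critical values fall as the degrees of
freedom grow (see Ghosh~\cite{ghosh}). We prove it by a standard convexity
argument.

\begin{lem}\label{jensen}
For each $p\in(0,1)$ the quantity $(Q_\alpha(p)-1)/\alpha$ is positive and
nondecreasing in $\alpha$. Consequently, so is $Q_\alpha(p)$.
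\end{lem}

\begin{proof}
The function $H(z)=P(Z\ge z)$ is convex on $(0,\infty)$, because the density
of $Z$ is decreasing. Let $\alpha<\beta$ and $t=(Q_\alpha(p)-1)/\alpha$, which
is positive since $\hat\alpha>1$. By (B), $Y_\alpha$ is distributed as
$VY_\beta$, where $V\sim\mathcal B(\alpha,\beta-\alpha)$ is independent of
$Y_\beta$ and $EV=\alpha/\beta$. Lemma~\ref{law} and Jensen's inequality,
applied to $V$ with $Y_\beta$ fixed, give
$$
p=F_\alpha(1+\alpha t)
=E\,H\Big(\frac{VY_\beta}{\alpha t}\Big)
\ge E\,H\Big(\frac{Y_\beta}{\beta t}\Big)
=F_\beta(1+\beta t).
$$
As $F_\beta$ is strictly increasing on $(1,\infty)$, it follows that
$Q_\beta(p)\ge1+\beta t$.
\end{proof}

We can now prove Nowak's theorem.

\begin{thm}\label{main}
Let $n=2$ and $0<\alpha<\beta$. Then $Q_\beta-Q_\alpha$ is strictly
increasing on $(0,1)$. In particular, $\hat\alpha$ increases with $\alpha$ in
the dispersive order.
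\end{thm}

\begin{proof}
Let $x>1$ and $w=1-1/x$. By Lemma~\ref{law},
$$
F_\alpha(x)=\frac{1}{B(\alpha,1/2)}\int_0^w\frac{v^{\alpha-1}\,dv}{\sqrt{1-v}},
\qquad
f_\alpha(x)=\frac{w^{\alpha-1}x^{-3/2}}{B(\alpha,1/2)} .
$$
Take $x=Q_\alpha(p)$, so that $F_\alpha(x)=p$ and
$Q_\alpha'(p)=1/f_\alpha(x)$. The substitution $v=ws^{1/\alpha}$ turns
$v^{\alpha-1}dv$ into $(w^\alpha/\alpha)\,ds$, and therefore
\begin{equation}\label{product}
p\,Q_\alpha'(p)=\frac{F_\alpha(x)}{f_\alpha(x)}
=\frac{x-1}{\alpha}\cdot\sqrt{x}\cdot
\int_0^1\frac{ds}{\sqrt{1-(1-1/x)\,s^{1/\alpha}}}\,.
\end{equation}
Keep $p$ fixed and let $\alpha$ grow. By Lemma~\ref{jensen}, neither
$(x-1)/\alpha$ nor $x$ decreases. The integral strictly increases, because
$1-1/x$ is positive and does not decrease, while $s^{1/\alpha}$ strictly
increases for $0<s<1$. Hence $Q_\beta'(p)>Q_\alpha'(p)$ for every
$p\in(0,1)$.
\end{proof}

\begin{rem}
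Comparing derivatives of quantile functions is a standard way to express the
dispersive order \cite[Section~3.B]{ss}, and the integral in (\ref{product})
is a form of Euler's hypergeometric integral for the incomplete beta
function. What we add is the observation that (\ref{product}) reduces the
dispersive comparison to the stochastic comparison in Lemma~\ref{jensen}.
The argument does not recover the star ordering of
\cite[Proposition~3]{nowak} and \cite{arab}, which Theorem~\ref{main} does
not require.
\end{rem}

\begin{rem}
Dividing (\ref{product}) by $2p\sqrt x$ gives the derivative of
$\sqrt{Q_\alpha(p)}$ and removes only the middle factor. So the same proof
shows that, for $n=2$, the ratio $\bar X/S=\sqrt{\hat\alpha}$ is also
dispersively increasing in $\alpha$.
\end{rem}

\end{document}
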